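# Densification for Minwise Hashing in Time Proportional to the Change

Claude

*Autonomous unpublished manuscript*

**Abstract**

Densification gives One Permutation Hashing (OPH) the locality sensitive hashing (LSH) property by filling its empty bins. The routine of [Mai et al., 2019] does this for k bins in O(k log k) expected time, and it has to be rerun when the set changes. We give a routine that turns the densified sketch of a set A into that of a set B in O(1 + k(1 − J(A,B))) expected time, where J is Jaccard similarity. This is optimal, because every LSH sketch changes in k(1 − J(A,B)) coordinates on average. In particular, inserting or deleting an element costs O(1 + k/|A|), and densifying from scratch costs O(k). We also prove a variance lower bound for all densifications with the LSH property. Our routine attains it, up to o(J(1−J)/k), whenever |A ∪ B| ≫ √(k log k).

## 1 INTRODUCTION

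Documents, user histories and advertising audiences are commonly stored as sets, and these sets are edited over time. They are usually compared by the Jaccard similarity J(A,B) = |A ∩ B|/|A ∪ B|. For indexing and learning, each set is replaced by a sketch s(A) with k coordinates that has the *LSH property*

$$\Pr(s(A)_i=s(B)_i)=J(A,B)\quad\text{for all } i.$$

The fraction of agreeing coordinates is then an unbiased estimator of J. By the variance of a sketch we mean the variance of this estimator.

Minhash [Broder, 1997] has the LSH property but takes O(k|A|) time. OPH [Li et al., 2012] hashes each element once, but leaves some bins empty. A *densification* fills these bins with copies of the others. The routines of [Shrivastava and Li, 2014a, 2014b] take linear time, but their variance does not vanish as k grows. [Shrivastava, 2017] removed this defect at a cost of O(k²) expected time. [Mai et al., 2019] obtained a smaller variance in O(k log k) expected time. We call the last two routines $D^S$ and $D^M$.

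One reason to use OPH is that it is cheap to update. The densified sketch also changes little: a new element alters about k/|A| coordinates. It is natural to ask for a routine that pays only for those coordinates, without giving up accuracy. Write $N_v$ for the set of non-empty bins of a vector v. We prove the following.

**Theorem 1.1.** *There is a randomized densification $D^*$ with the LSH property such that:*

*(a) Every input v is densified in O(k) expected time, leaving a state of O(k) words in expectation.*

*(b) Given the state for v and the Δ ≥ 1 entries in which v′ differs from v, the output and the state are updated to those for v′ in expected time $O(k\Delta/|N_v\cup N_{v'}|)$. For OPH sketches of sets A and B, this is $O(1+k(1-J(A,B)))$.*

*(c) Let J = J(A,B) and f = |A ∪ B|. Then $\mathrm{Var}(D^*)\le \mathrm{Var}(D^S)$ and $\mathrm{Var}(D^*)\le \mathrm{Var}(D^M)+O\big(J(1-J)/(k\log^{1/8}k)\big)$. Moreover, for every densification D with the LSH property,*

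$$\mathrm{Var}(D^*)\le \mathrm{Var}(D)+J(1-J)\cdot O\!\left(\frac1{k\log^{1/8}k}+\frac{\log k}{\min(f,k)^2}\right).$$

A simpler variant improves on $D^M$ with no error term.

**Theorem 1.2.** *There is a densification $D^\circ$ with the LSH property that, with m non-empty bins, takes $O(k\log(2k/m))$ expected time from scratch and $O((k/m)\log(2k/m))$ for a change of one bin. Its variance never exceeds that of $D^M$. It is strictly smaller if 0 < J < 1 and A ∪ B occupies between 2 and k − 2 bins with positive probability.*

### 1.1 OUR CONTRIBUTIONS

Our first contribution is the update bound, which needs no amortization. It is optimal for explicitly stored sketches, since the LSH property forces k(1 − J) coordinates to differ in expectation. Keeping the sketch current after every element of a stream costs O(|A| + k log k) in total. That was the bound for OPH followed by a single run of $D^M$.

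For comparison, SuperMinHash [Ertl, 2017] processes an insertion-only stream in O(|A| + k log² k) expected time. [Clementi et al., 2025] maintain classical minhash under insertions and deletions in O(k log n) amortized time on a universe of size n, using small memory and occasional access to the set.

Our second contribution is to determine the least variance that a densification can have, for f ≫ √(k log k). The optimality result of [Shrivastava, 2017] assumes that empty bins choose independently. Our lower bound allows any dependence, including dependence on the stored values.

Fast similarity sketching [Dahlgaard et al., 2017], SuperMinHash and the re-randomized schemes of [Li et al., 2019] and [Li and Li, 2021b] use elements that OPH discards. They are not functions of the OPH sketch, so the lower bound does not apply to them.

### 1.2 PRELIMINARIES AND NOTATIONS

We use a word RAM with words of Ω(log n) bits. Sets are non-empty, k ≥ 3, and inputs are independent of the random choices. Our routines use random tables of O(k) words. These are drawn once, in O(k log k) expected time, and are shared by all inputs.

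#### 1.2.1 One Permutation Hashing

The universe U = [n] is split into k bins $U_i$ of size b = n/k, indexed by $\mathbb Z_k$. For a uniform permutation π of U, the entry $OPH(A)_i$ is $\min(\pi(A)\cap U_i)$, and it is empty if this intersection is empty.

#### 1.2.2 Densification

Following [Mai et al., 2019], a densification keeps each non-empty entry and gives each empty bin the value of a non-empty one, its *source*. A non-empty bin is its own source. The routine may use randomness independent of π. We write D(A) for D(OPH(A)). A routine is *pattern-based* if its choice of sources depends on v only through $N_v$. The four routines named above are pattern-based.

### 1.3 NEW DENSIFICATION ROUTINE

Bin i will copy the first non-empty bin among $i+c_0,i+c_1,\dots$, where all bins share one ordering $c_0=0,c_1,\dots$ of $\mathbb Z_k$. Taking $c_r=r$ gives the rotation of [Shrivastava and Li, 2014a]. A random ordering gives $D^\circ$; this is the circulant idea of [Li and Li, 2021a] applied to bins. Such a rule can be evaluated from either end, by a bin looking for its source or by a source looking for its copies. Combining the two directions is the idea of BiDens [Jia et al., 2021].

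A newly occupied bin must find about k/m copies, but these may rank it as late as (k/m) log(k/m). We therefore make consecutive offsets fall into short intervals, so that one step handles many of them. The intervals are still long enough that few differences of offsets coincide, and such coincidences are what increase the variance.

## 2 VARIANCE CHARACTERIZATION

This section expresses the variance through the number of copies of each value and then bounds it from below.

### 2.1 FORMALIZATION

The first lemma is the argument of [Broder and Mitzenmacher, 2001] in our setting. It extends the consistency condition of [Mai et al., 2019] to routines that read the values.

**Lemma 2.1.** *A densification D has the LSH property if and only if, almost surely, there are linear orders $\prec_i$ on U, determined by the randomness of D, such that $D(A)_i$ is always the $\prec_i$-first element of π(A). These orders are increasing on each bin.*

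*Proof.* Given such orders, $D(A)_i=D(B)_i$ exactly when the first element of π(A ∪ B) lies in π(A ∩ B). This has probability J.

Conversely, let φ(Y) ∈ Y be the ith output when the permuted set is Y. For A ⊆ B, the event $D(A)_i=D(B)_i$ is contained in the event $D(B)_i\in\pi(A)$, and both have probability |A|/|B|. So almost surely φ(Y) ∈ Y′ ⊆ Y implies φ(Y′) = φ(Y). Order U by repeatedly removing φ of what remains. Then φ(Y) is the first element of Y. Finally, if Y consists of two positions in one bin, only the smaller appears in the OPH sketch. ■

Assume f = |A ∪ B| ≥ 2, since otherwise the variance is zero. Let $L_x$ be the number of coordinates of D(A ∪ B) equal to x, and put $Q=k^{-2}\,\mathrm E\sum_xL_x^2$. Given π(A ∪ B), the set π(A ∩ B) is a uniform subset of size Jf. Its indicators have variance J(1−J) and pairwise covariance −J(1−J)/(f−1). Hence

$$\mathrm{Var}(D)=J(1-J)\,\frac{fQ-1}{f-1}.\tag{1}$$

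For a pattern-based routine, let the non-empty bins form a uniform m-set N, and put e = k − m. Let $p_m$ be the probability that a uniform pair of distinct empty bins has a common source. Let $L_j$ count the bins with source j, and put $V_m=\mathrm E\sum_{j\in N}(L_j-k/m)^2$. Since $\mathrm E\sum_j(L_j-1)^2=e+e(e-1)p_m$,

$$V_m=e\Big(1-\frac1m\Big)+e(e-1)\Big(p_m-\frac1m\Big),\qquad Q=\mathrm E\Big[\frac1m+\frac{V_m}{k^2}\Big].\tag{2}$$

In the second formula, m is the number of bins occupied by A ∪ B. Two pattern-based routines can thus be compared through $p_m$ for 2 ≤ m ≤ k − 2. For $D^S$, sources are independent and uniform, so $p_m=1/m$.

In each round of $D^M$, every non-empty bin picks an independent uniform target. An unfilled target copies a random one of the bins that picked it.

**Lemma 2.2.** *For $D^M$ we have $p_m\ge\frac1m-\frac{m-1}{m(2k-m-1)}$. If m/k → ρ > 0, then $1-mp_m\to\tanh(\rho/2)$.*

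*Proof.* Two bins filled in the same round have different sources. Otherwise the later source is uniform and independent of the earlier one.

Let θ be the probability that the second bin is picked in a round, given that the first is. The two are filled in the same round with probability θ/(2−θ), so $1-mp_m=\theta/(2-\theta)$. Given which bins picked the first, at most m − 1 others pick uniformly among k − 1 targets. So θ ≤ (m−1)/(k−1), which gives the bound. The limit follows from $\theta\to1-\exp(-\rho)$. ■

Lemma 3.3 of [Mai et al., 2019] states the value $(1-1/k)^{m-1}/m$. Its proof conditions on a named bin being filled no later than the other, which overweights ties. The correct value is still below 1/m, so their main theorem is unaffected.

### 2.2 A LOWER BOUND FOR ALL DENSIFICATIONS

Put $\hat f=\min(f,k)$, $q=(1-f/n)^b$ and

$$\Phi(q)=\frac1{1-q}+\frac q{1+q}.$$

Note that $1-q\ge1-\exp(-f/k)\ge\hat f/(2k)$.

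**Theorem 2.3.** *Every densification with the LSH property has $kQ\ge\Phi(q)-O(k\log k/\hat f^2)$.*

*Proof.* If f < 8 ln k, the error term absorbs Φ(q). Otherwise put

$$\eta=f/n,\quad z=1-\eta,\quad r^*=\lceil\eta^{-1}\ln k\rceil,\quad \varepsilon=2r^*/n,\quad \zeta=\max\{0,\,1-\eta/(1-\varepsilon)\}.$$

Then ε ≤ 4 ln k/f ≤ 1/2 and ζ ≤ z. We use the convention 0⁰ = 1. Let Y = π(A ∪ B). Given x ∈ Y, any u ≤ 2r* other positions all miss Y with probability

$$\prod_{y<u}\Big(1-\frac{f-1}{n-1-y}\Big)_+\ge\zeta^u.$$

Fix the orders of Lemma 2.1. Let $r_{ix}$ count the predecessors of x in $\prec_i$, and let $o_x$ count the smaller positions in the bin of x. Those positions precede x in every order. So coordinates i and i′ both choose x when x ∈ Y and a set of at most $r_{ix}+r_{i'x}-o_x$ positions misses Y. With $\psi_{ix}=\zeta^{r_{ix}-o_x}\mathbb 1(r_{ix}<r^*)$, summing over i ≠ i′ gives

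$$k^2Q\ge k+\eta\sum_x\zeta^{o_x}\Big(\sum_i\psi_{ix}\Big)^2-\eta\sum_i\sum_xz^{2r_{ix}-o_x}.\tag{3}$$

We have

$$\sum_x\zeta^{o_x}\sum_i\psi_{ix}=k\sum_{r<r^*}\zeta^r\ge\frac{k(1-1/k)(1-\varepsilon)}\eta,\qquad\sum_x\zeta^{o_x}\le\frac{k(1-q)}\eta.$$

By Cauchy–Schwarz, the middle term of (3) is at least k(1 − 2/k − 2ε)/(1 − q).

For the last term, fix i and suppose z > 0. If the first t positions of $\prec_i$ include $t_j$ from bin j, their values of $z^{-o_x}$ sum to $\sum_jF(t_j)$, where $F(s)=\sum_{o<s}z^{-o}$ is convex. For every t, this is largest for the order that exhausts the bins one after another. The weights $z^{2r}$ decrease, so summation by parts yields

$$\sum_xz^{2r_{ix}-o_x}\le\sum_{l\ge0}\sum_{o<b}z^{2lb+o}=\frac1{\eta(1+q)}.$$

For z = 0 both sides equal 1. Thus kQ ≥ Φ(q) − (2/k + 2ε)/(1 − q), which proves the claim. ■

## 3 AN UPDATABLE DENSIFICATION SCHEME

We now define the routines and prove Theorems 1.1 and 1.2. We treat the running time (Lemmas 3.2 and 3.3), the LSH property (Lemma 3.5) and the variance (Lemmas 3.6 and 3.7), in that order.

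Both routines first relabel the bins by a uniform permutation stored in the tables. Thus any fixed input has a uniform m-set N of non-empty bins. Put ρ = m/k.

Given offsets $a_0=0,a_1,a_2,\dots\in\mathbb Z_k$, let $c_0,\dots,c_{k-1}$ list the residues in order of first appearance. Bin $i+c_r$ has *rank* r for i. The source of i is the bin of N with least rank, and we call that rank $T_i$. The tables contain c and its inverse, so ranks are computed in constant time.

For $D^\circ$, the offsets $a_1,a_2,\dots$ are independent and uniform. For $D^*$, set

$$g=\lceil\log_2^{1/8}k\rceil,\quad H=\lceil\log_2^2k\rceil,\quad R=gH,\quad W_0=g^4,\quad W=2H^4.$$

For t − 1 = (xH + y)g + z, with 0 ≤ y < H and 0 ≤ z < g, let

$$a_t=\alpha_x+(2H^3y+\beta_{xy})+(g^3z+\delta_{xyz})\pmod k.$$

Here $\alpha_x$, $\beta_{xy}$ and $\delta_{xyz}$ are independent and uniform on $\mathbb Z_k$, {0,…,H³−1} and {0,…,g³−1}, respectively. The R times with the same x form a *phase*. The g times with the same (x,y) form a *block*. The tables record which block and phase produced each $c_r$.

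We assume k exceeds a sufficiently large absolute constant. Below that constant we set $D^*=D^\circ$, and Theorem 1.1 follows from the analysis of $D^\circ$.

The offsets of a phase are distinct and lie in a cyclic interval of length W. Those of a block lie in one of length $W_0$. Each phase independently contains a given residue with probability R/k. Hence O(k log k) offsets suffice in expectation to determine c.

**Lemma 3.1.** *The offsets of $D^*$ have the following properties.*

*(i) The ranks in [1,r) come from O(1 + r log g/g) blocks and O(1 + r log R/R) phases, in expectation.*

*(ii) Let γ(d) be the expected number of pairs t ≠ u in one phase with $a_t-a_u=d$. Then $\sum_d\gamma(d)\le R^2$ and $\sum_d\gamma(d)^2\le4R^2/g$.*

*(iii) Let M² ≤ k/g. Among quadruples $(u,t,s,v)\in[M]^4$ in which some time occurs exactly once, the expected number with $a_u+a_t=a_s+a_v$ is at most 7M²/g.*

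*Proof.* (i) Let ℓ ∈ {g,R} be the length of the units counted. If r ≤ R, the first r offsets supply all these ranks.

Suppose R < r ≤ k/2. Until r residues have appeared, each phase brings at least R/2 new ones in conditional expectation. These phases bring at most r + R in total. So there are at most 4r/R of them in expectation, containing 4r/ℓ units.

Suppose r > k/2. An offset of phase x is new with probability at most exp(−xR/k). The expected count is therefore at most

$$\sum_{x\ge0}\frac R\ell\min\{1,\ell\exp(-xR/k)\}=O(k\log\ell/\ell).$$

(ii) The first bound counts pairs. Write γ = γ₀ + γ₁, according to whether t and u share a block. Then γ₀ has sum at most Rg and maximum at most Rg/g³. Also γ₁ has sum at most R² and maximum at most R²/H³ ≤ 1/g. Each therefore has squared norm at most R²/g.

(iii) If some entry is alone in its phase, the equation has probability 1/k. Otherwise the entries split into two pairs, each within a phase, which allows at most 3(MR)² quadruples. If one entry is then alone in its block, its β bounds the probability by H⁻³. At most 3(Mg)² quadruples remain, and for these the δ of a time occurring once bounds the probability by g⁻³. The total is at most M⁴/k + 3M²/g + 3M²/g. ■

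**The state.** If m = 1, we store only the input and output. Otherwise we use an estimate μ with m/4 < μ ≤ m, specified in Lemma 3.3. Put

$$\Lambda=\lceil k/\mu\rceil,\qquad\tau=\lceil4\ln(2k/\mu)\rceil,\qquad\tau_0=\min\{\tau,\lceil4\ln W\rceil\}.$$

Then 1 ≤ ρΛ ≤ 5 and τ = O(Λ). *Slice* σ consists of the ranks in [σΛ,(σ+1)Λ). Ranks below τ₀Λ are *near*, those in [τ₀Λ,τΛ) are *middle*, and the rest are *far*.

Cut the near ranks into *runs* whenever the slice or block changes, with rank 0 on its own. Cut the middle ranks into runs whenever the phase changes. Let K be the number of runs. Since τ₀ = O(log g) and τ = O(log k), Lemma 3.1(i) gives

$$\mathrm EK=O\big(\tau_0+\tau_0\Lambda\log g/g+\tau\Lambda\log R/R\big)=O(k/m).\tag{4}$$

One O(k) pass finds the runs, their enclosing intervals, and a $W_0$-bit mask of the residues $-c_r$ in each near run.

Partition the coordinates into intervals of length $W_0$ (*small cells*), and separately into intervals of length W (*large cells*). The last cell of each kind may be shorter. For j ∈ N and a run I, the coordinates $\{j-c_r:r\in I\}$ meet at most three small cells if I is near, and at most three large cells if I is middle. We leave a *ticket* for j in each of these cells.

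- A large cell keeps its tickets in a list.
- A small cell has one *bucket* for each σ < τ₀, and a ticket goes to the bucket for the slice of I. It carries the mask of the coordinates of the cell that give j a rank in I.

A bucket is a resizable array with constant-time operations and linear space [Brodnik et al., 1999]. A ticket is deleted by moving the last one into its place. Since $W_0^2=O(\log k)$, we pack $W_0$ masks into O(1) words. In a bucket of size s, the tickets whose masks contain i are then listed in O(1 + s/W₀) time, plus O(1) per ticket listed.

Sources are found by Algorithm 1, which leaves a *mark* wherever it looks. The marks in a bucket form a $W_0$-bit mask. All lists are doubly linked, and tickets and marks are cross-linked with their owners.

**Algorithm 1** Search(i)

```
1: for σ = 0, …, τ₀−1 do
2:     mark i in bucket σ of its small cell
3:     if some ticket there contains i then
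4:         j ← the bin of least rank for i among these; go to 10
5: mark i in its large cell
6: j ← the bin of least rank for i among that cell's tickets
7: if j exists and its rank is below τΛ then go to 10
8: for r = τΛ, τΛ+1, … do
9:     j ← i + c_r; if j ∈ N then go to 10, else mark i at bin j
10: D(v)_i ← v_j; store T_i; add i to the list of copies of j
```

Every bin of N with a near or middle rank for i has a ticket in the place examined for that rank. So Search finds the source. The state is built and changed as follows.

- **Build.** Create all tickets and search every coordinate.
- **Change the value of j.** Rewrite the copies of j.
- **Delete j.** Remove its tickets. For each copy of j, erase its marks and search it again.
- **Insert j.** Create its tickets and list three kinds of candidates: the coordinates that lie in both the mask of a new ticket and the marks of its bucket; those marked in a large cell receiving a new ticket; and those marked at j. Whenever a candidate i ranks j below its current $T_i$, erase its marks, unlink it from its old source and search it again.

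If i ranks j below $T_i$, then i has left a mark in the place responsible for that rank. Insertion therefore misses no coordinate. After any operation the state is the one Build would produce, up to the order of entries.

For $D^\circ$ we use the same structure with τ₀ = 0, W = 1 and runs of one rank each. Then K ≤ τΛ.

### 3.1 RUNNING TIME

**Lemma 3.2.** *Fix the offsets and μ. Let N be a uniform m-set, where m ≥ 2 and m/4 < μ ≤ m. Build takes O(k + mK) expected time and space. For a uniform j ∈ N, changing its value, deleting it, or inserting it into N∖{j} takes O(k/m + K) expected time.*

*Proof.* Let $T_i'$ be the second smallest rank that i gives to a bin of N. If $T'_i\ge t$, then one of two fixed disjoint sets of ⌊t/2⌋ bins is empty. A fixed set of u bins is empty with probability at most exp(−ρu/2), even when we condition on a given bin x belonging to N. Thus

$$\Pr(T_i'\ge t),\quad\Pr(T_i'\ge t\mid x\in N)\ \le\ 3\exp(-\rho t/4).\tag{5}$$

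Let $m_{i\sigma}$ count the bins of N whose rank for i is in slice σ. Let $s_{i\sigma}$ and $s_i$ count the tickets in bucket σ of the small cell of i and in its large cell. Define

$$C_i=\sum_{\sigma<\tau_0}\Big[\mathbb 1(T'_i\ge\sigma\Lambda)(1+m_{i\sigma})+\frac{s_{i\sigma}}{W_0}\Big]+\mathbb 1(T'_i\ge\tau_0\Lambda)(1+s_i)+(T'_i-\tau\Lambda)_+.$$

Searching i and erasing its marks cost $O(C_i)$, both in N and in every N∖{j}. We bound the four parts of $C_i$.

1. By (5), the first has expectation at most $\sum_\sigma3\exp(-\sigma/4)(1+\rho\Lambda)=O(1)$.
2. The second, summed over i, is at most the number of tickets, hence at most 3mK.
3. A middle run puts a ticket in a given large cell for at most 2W values of j. If middle runs exist, then W exp(−τ₀/4) ≤ 1. By (5), the third part has expectation O(1 + ρK).
4. By (5), the fourth has expectation O(exp(−τ/4)/ρ) = O(1).

Hence $\mathrm E\sum_iC_i=O(k+mK)$. There are O(k) buckets and lists to initialize, so the claim about Build follows.

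For updates we use backwards analysis [Seidel, 1993]. Fix N and add the costs over all j ∈ N. Tickets cost O(mK) in total. Coordinate i is rewritten or searched for just one j, its source in N. Its stopping rank in N∖{j} is at most $T_i'$. Over all m insertions it is therefore listed as a candidate at most

$$\sum_{\sigma<\tau_0}\mathbb 1(T_i'\ge\sigma\Lambda)m_{i\sigma}+\mathbb 1(T_i'\ge\tau_0\Lambda)s_i+1=O(C_i)$$

times. The total is $O(mK+\sum_iC_i)$. Dividing by m finishes the proof. ■

**Lemma 3.3.** *The time and space bounds of Theorems 1.1 and 1.2 hold.*

*Proof.* We choose μ by randomized resizing, as in [Hartline et al., 2005]. The tables contain an independent uniform integer threshold from each interval $[2^l,2^{l+1})$ with $2^l\le k$. Let μ(m) be the largest threshold not exceeding m. Then m/4 < μ(m) ≤ m, and Pr(μ(m) ≠ μ(m−1)) ≤ 2/m. Part (a) now follows from Lemma 3.2 and (4).

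Consider a change of one bin, and let m be the larger number of non-empty bins before and after. We rebuild if m ≤ 2 or if μ changes, at expected cost O(k/m). Otherwise we update. By the relabeling, the larger set is uniform and the changed bin is uniform within it. Lemma 3.2 again gives O(k/m). For $D^\circ$, the bound K ≤ τΛ multiplies these costs by O(log(2k/m)).

For Δ changes, let $M=|N_v\cup N_{v'}|$. If Δ ≥ M/2, rebuild. Otherwise make the changes one at a time; every intermediate vector has more than M/2 non-empty bins. Either way the expected cost is O(kΔ/M).

For OPH sketches, condition on π(A ∪ B), which fixes M. Each of the M occupied bins differs with probability 1 − J. Hence E[Δ/M] = 1 − J. ■

**Corollary 3.4.** *Given constant-time access to π, the sketch $D^*(A)$ can be maintained under insertions and deletions of elements in O(1 + k/|A|) expected time each. The expected space is O(|A| + k), or O(k) if there are no deletions.*

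*Proof.* One update gives 1 − J = O(1/|A|), so it remains to maintain OPH. Insertion is one comparison. For deletions, keep the elements of each bin in a list, indexed by a hash table, and rescan a list when its minimum leaves. Summed over all possible deleted elements, the rescans cost O(|A|). By symmetry, a given deletion costs O(1) in expectation. ■

### 3.2 LSH PROPERTY

**Lemma 3.5.** *Both $D^\circ$ and $D^*$ have the LSH property.*

*Proof.* Let $\prec_i$ list the bins by their rank for i, each bin in increasing order, and apply Lemma 2.1. ■

### 3.3 VARIANCE

Let 2 ≤ m ≤ k − 2. By cyclic symmetry, $p_m$ may be computed for the empty bins 0 and d, where d ≠ 0 is uniform and N is uniform among the m-sets avoiding them.

**Lemma 3.6.** *For $D^\circ$ we have $p_m\le\frac1m-\frac{m-1}{m(2k-m-3)}$.*

*Proof.* Let Z = |N ∩ (N − d)|. Given N and d, the two bins stop at the same offset with probability Z/(2m − Z), and then their sources differ. Otherwise the later source is uniform and independent of the earlier one. So $1-mp_m=\mathrm E[Z/(2m-Z)]$.

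At least k − 3 pairs (x, x+d) avoid {0,d}, which gives EZ ≥ m(m−1)/(k−2). Now apply Jensen's inequality. ■

Together with Lemmas 2.2, 3.3 and 3.5 and equations (1) and (2), this proves Theorem 1.2. The next lemma shows that clustering the offsets costs little.

**Lemma 3.7.** *For $D^*$ we have $p_m\le\frac1m-\frac{m-1}{m(2k-m)}+O\big(\frac1{gk}\big)$, uniformly in m.*

*Proof.* We consider two cases.

**Case 1: ρ > W⁻⁴.** Put x = 1 − (m−1)/k and $t^*=\lceil10\rho^{-1}\ln k\rceil$. Then ρ/2 ≤ 1 − x ≤ ρ, and $t^*$ is polylogarithmic in k.

A common source has ranks s ≠ t for the two bins, where s,t ≥ 1 and $d=c_s-c_t$. This requires that $c_s\in N$ and that N miss

$$Z_{st}=\big(\{c_u:1\le u<s\}\cup\{d+c_v:1\le v<t\}\big)\setminus\{0,d\}.$$

Therefore

$$p_m\le\frac m{(k-1)(k-2)}\,\mathrm E\sum_{s\ne t}x^{|Z_{st}|}.\tag{6}$$

We always have $|Z_{st}|\ge\max(s,t)-2$. So the sum is always O(ρ⁻²), and its terms with $\max(s,t)>t^*$ total O(k⁻³).

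Let G be the event that $a_1,\dots,a_{t^*}$ are distinct and that $a_u\ne a_s-a_t$ for all $u,s,t\in[t^*]$. In particular, these offsets are nonzero on G. Each forbidden equation has probability at most 1/k. For the second kind, this holds because adding a constant to all of $a_1,a_2,\dots$ preserves their joint law. Thus the complement of G contributes polylog(k)/k to the expectation in (6).

On G we have $c_u=a_u$ for $u\le t^*$. For distinct $s,t\le t^*$ it follows that

$$|Z_{st}|=s+t-2-\Delta_{st}\ge\max(s,t)-1,$$

where $\Delta_{st}$ counts the pairs 1 ≤ u < s, 1 ≤ v < t with $a_u+a_t=a_s+a_v$. Hence

$$x^{|Z_{st}|}-x^{s+t-2}\le(1-x)\Delta_{st}\,x^{\max(s,t)-1}=(1-x)^2\Delta_{st}\sum_{M\ge\max(s,t)}x^{M-1}.$$

The time max(s,t) occurs once in (u,t,s,v). By Lemma 3.1(iii), applied with $\min(M,t^*)$, these differences have expected total at most

$$(1-x)^2\sum_{M\ge1}x^{M-1}\,\frac{7M^2}g=O\Big(\frac1{\rho g}\Big).$$

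Finally, $\sum_{s\ne t}x^{s+t-2}\le(1-x)^{-2}-(1-x^2)^{-1}$. Substituting 1 − x = ρ(1 − 1/m) in (6) gives $p_m\le\frac1m-\frac1{2k-m}+O(\frac1{gk})$, which suffices.

**Case 2: ρ ≤ W⁻⁴.** By (2), it is enough to prove

$$V_m/k\le\tfrac12(1-1/m)+O(1/g).\tag{7}$$

Here N is a uniform m-subset of all the bins. We first omit the offset $a_0$. Let F(i) be the first bin of N among $i+a_1,i+a_2,\dots$, and let L′ and V′ be the analogues of L and $V_m$ for F.

*A formula for fixed N.* In a single phase, let $\ell_j$ count the coordinates whose first hit of N within that phase is j. Then $1\le\ell_j\le R$. Put

$$\lambda_j=\mathrm E\ell_j,\qquad h=\frac1k\sum_j\lambda_j,\qquad w_j=\frac{\lambda_j}{kh}\le\frac Rm,\qquad S=\sum_jw_j^2.$$

Since α is uniform, every coordinate hits N in a phase with probability h, and F(i) has law w. The coordinate $j-a_t$ counts toward $\ell_j$ unless $j-a_t+a_u\in N$ for an earlier u in the phase. So

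$$0\le R-\lambda_j\le\sum_{j'\in N\setminus\{j\}}\gamma(j'-j).\tag{8}$$

Let $P_d=\Pr(F(0)=F(d))$. If the cyclic distance |d| is at least W, the two coordinates cannot hit the same bin in one phase. Hence

$$P_d\le\max_jw_j\le R/m\qquad(|d|\ge W).\tag{9}$$

Let $\mathbf 1_j$ be the jth unit vector. Set $\xi_i=\mathbf 1_j-w$ if the first hit of i in the phase is j, and $\xi_i=0$ if i has no hit. Then $\mathrm E\xi_i=0$. Let $\kappa_d=\mathrm E\langle\xi_0,\xi_d\rangle$, and let $z_d\le h$ be the probability that both 0 and d hit.

The vector $\mathbf 1_{F(i)}-w$ is the sum of the $\xi_i$ over the phases up to the first hit. Products from different phases have mean zero, so

$$P_d-S=\sum_{l\ge0}(1-2h+z_d)^l\kappa_d=\frac{\kappa_d}{2h-z_d}.$$

We also have $\kappa_0=h(1-S)$, $z_0=h$ and $\sum_d\kappa_d=k^{-1}\mathrm E\|\sum_i\xi_i\|^2$. It follows that V′/k is the average over N of

$$\sum_dP_d-\frac km=\frac{1-S}2+k\Big(S-\frac1m\Big)+\frac{\mathrm E\|\sum_i\xi_i\|^2}{2hk}+\sum_{d\ne0}\frac{\kappa_dz_d}{2h(2h-z_d)}.\tag{10}$$

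*Clustered sets.* Call two distinct bins of N *neighbours* if their cyclic distance is less than 2W. Let ν count the ordered pairs of neighbours, so Eν ≤ 4Wρm. Call N *good* if h ≥ ρR/2.

By Lemma 3.1(ii), γ ≤ 2R/√g ≤ R/4. By (8), a bin with at most one neighbour has $\lambda_j\ge3R/4$. So if N is not good, more than m/3 of its bins have at least two neighbours. Markov's inequality bounds the probability of this by 3(4Wρ)². By (9), we always have $\sum_dP_d\le3W/\rho$. Such sets therefore contribute O(W³ρ) = O(1/g) to V′/k.

*Good sets.* Now $S\le\max_jw_j\le2/m$. We bound the four terms of (10).

The first is at most (1 − 1/m)/2, since S ≥ 1/m.

For the second, $S-1/m\le\sum_j(R-\lambda_j)^2/(kh)^2$. By (8) and Lemma 3.1(ii), the numerator has average at most m(4ρR²/g + ρ²R⁴). This term thus contributes at most 16/g + 4ρR².

For the third, write $\sum_i\xi_i=(\ell-\lambda)-w\sum_j(\ell_j-\lambda_j)$. A bin without neighbours has $\ell_j=\lambda_j=R$, and there are at most min(ν,m) other bins. So the squared norm is at most 2R²ν + 2R²νmS ≤ 6R²ν. The third term is at most 6Rν/m.

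For the fourth, hits at j and j′ give $\langle\xi_0,\xi_d\rangle=\mathbb 1(j=j')-w_j-w_{j'}+S$. If j has no neighbour, then $w_j=\max w\ge S$. The probability that both coordinates hit one bin is at most ργ(d). Hence

$$\kappa_d\le\rho\gamma(d)+Sy_d,$$

where $y_d$ is the probability that both hit and the first hit of 0 has a neighbour. At most Rm coordinates hit in a phase, so $\sum_dy_d\le(R\nu/k)Rm$. The factor multiplying $\kappa_d$ in (10) is nonnegative and at most 1/(2h). The $y_d$ therefore contribute at most 2Rν/m.

That factor is also at most $z_d/(2h^2)$. If γ(d) > 0, then |d| < W, and the two hits are equal or are neighbours. So $z_d\le\rho\gamma(d)+R\nu/k$. The remaining contribution is at most

$$\frac2{\rho^2R^2}\sum_d\rho\gamma(d)\Big(\rho\gamma(d)+\frac{R\nu}k\Big)\le\frac8g+\frac{2R\nu}m.$$

Since E[Rν/m] ≤ 4RWρ = O(1/g), we have proved (7) with V′ in place of $V_m$.

*Restoring $a_0$.* We have $L_j-L'_j=1-Y_j$, where $Y_j=|\{i\in N:F(i)=j\}|$. The $Y_j$ sum to m, so $\|L-L'\|^2\le\sum_jY_j^2$. By (9), the latter has expectation at most m(2W + R) ≤ 3Wm. Minkowski's inequality gives $\sqrt{V_m/k}\le\sqrt{V'/k}+\sqrt{3W\rho}$, and (7) follows. ■

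*Proof of Theorem 1.1.* Only part (c) remains. The term subtracted in Lemma 3.7 is at least 1/(4k), so $p_m<1/m$ for large k. It differs from the corresponding term in Lemma 2.2 by O(k⁻²). Equations (1) and (2) now give the comparisons with $D^S$ and $D^M$.

Lemma 3.7 and (2) also give $V_m\le ek/(k+e)+O(k/g)$. This bound is immediate when m = 1 or e ≤ 1. A bin is empty with probability at most q, so Jensen's inequality yields

$$kQ\le\mathrm E[k/m]+\frac q{1+q}+O(1/g).$$

Let $\bar m=\mathrm Em\ge k(1-q)\ge\hat f/2$. The indicators of a uniform f-subset are negatively associated [Joag-Dev and Proschan, 1983]. In particular, for nonnegative decreasing functions of disjoint groups of them, the expected product is at most the product of the expectations. Applied to the bins, this gives $\mathrm Ex^m\le\exp(-\bar m(1-x))$ for x ∈ [0,1]. For m ≥ 1,

$$\frac1m\le\frac1{m+1}+\frac3{(m+1)(m+2)}=\int_0^1x^m\big(1+3(1-x)\big)\,dx.$$

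Hence $\mathrm E[1/m]\le1/\bar m+3/\bar m^2$, and

$$kQ\le\Phi(q)+O\big(1/g+k/\hat f^2\big).$$

Comparing with Theorem 2.3 and using (1) completes the proof. ■

## 4 NUMERICAL COMPARISON

For f ≫ √(k log k), the two bounds show that the least variance of a densification is

$$\frac{J(1-J)}k\Big(\Phi(q)-\frac kf+o(1)\Big).$$

Table 1 evaluates our formulas as k and n/k tend to infinity with f/k fixed. In this limit q → exp(−f/k), and m/k → 1 − q in probability. The entries are computed limits, not measurements.

**Table 1:** Variance divided by the minhash variance J(1−J)/k.

| f/k | $D^S$ | $D^M$ | $D^*$, $D^\circ$ and the lower bound |
|---|---|---|---|
| 1/2 | 1.148 | 0.966 | 0.919 |
| 1 | 0.950 | 0.884 | 0.851 |
| 2 | 0.792 | 0.783 | 0.776 |

## 5 DISCUSSION

The time bounds of $D^*$ are optimal at every set size, but we prove its variance optimal only for f ≫ √(k log k). For smaller sets we show that it is no worse than $D^M$ up to a lower-order term. The routine $D^\circ$ removes that term and pays a factor of log(2k/m) in time. We do not know whether one routine can have both advantages.

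The parameters of $D^*$ were chosen to simplify the asymptotic proof, and its error term decays slowly. At practical sketch sizes, $D^\circ$ is the natural one to implement. Finally, our update bounds assume that the edits do not depend on the random tables. It would be interesting to obtain them for edits chosen after seeing the sketch.

## References

[Broder, 1997] Broder, A. Z. On the resemblance and containment of documents. *Compression and Complexity of Sequences*.

[Broder and Mitzenmacher, 2001] Broder, A. Z. and Mitzenmacher, M. Completeness and robustness properties of min-wise independent permutations. *Random Structures & Algorithms*, 18(1).

[Brodnik et al., 1999] Brodnik, A., Carlsson, S., Demaine, E. D., Munro, J. I., and Sedgewick, R. Resizable arrays in optimal time and space. *WADS*.

[Clementi et al., 2025] Clementi, A., Gualà, L., Pepè Sciarria, L., and Straziota, A. Maintaining k-MinHash signatures over fully-dynamic data streams with recovery. *WSDM*.

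[Dahlgaard et al., 2017] Dahlgaard, S., Knudsen, M. B. T., and Thorup, M. Fast similarity sketching. *FOCS*.

[Ertl, 2017] Ertl, O. SuperMinHash – a new minwise hashing algorithm for Jaccard similarity estimation. arXiv:1706.05698.

[Hartline et al., 2005] Hartline, J. D., Hong, E. S., Mohr, A. E., Pentney, W. R., and Rocke, E. C. Characterizing history independent data structures. *Algorithmica*, 42(1).

[Jia et al., 2021] Jia, P., Wang, P., Zhao, J., Zhang, S., Qi, Y., Hu, M., Deng, C., and Guan, X. Bidirectionally densifying LSH sketches with empty bins. *SIGMOD*.

[Joag-Dev and Proschan, 1983] Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. *Annals of Statistics*, 11(1).

[Li et al., 2012] Li, P., Owen, A., and Zhang, C.-H. One permutation hashing. *NIPS*.

[Li et al., 2019] Li, P., Li, X., and Zhang, C.-H. Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. *NeurIPS*.

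[Li and Li, 2021a] Li, X. and Li, P. C-MinHash: rigorously reducing K permutations to two. arXiv:2109.03337.

[Li and Li, 2021b] Li, X. and Li, P. C-OPH: improving the accuracy of one permutation hashing (OPH) with circulant permutations. arXiv:2111.09544.

[Mai et al., 2019] Mai, T., Rao, A., Kapilevich, M., Rossi, R., Abbasi-Yadkori, Y., and Sinha, R. On densification for minwise hashing. *UAI*.

[Seidel, 1993] Seidel, R. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer.

[Shrivastava, 2017] Shrivastava, A. Optimal densification for fast and accurate minwise hashing. *ICML*.

[Shrivastava and Li, 2014a] Shrivastava, A. and Li, P. Densifying one permutation hashing via rotation for fast near neighbor search. *ICML*.

[Shrivastava and Li, 2014b] Shrivastava, A. and Li, P. Improved densification of one permutation hashing. *UAI*.
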